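# How Much Variance Can Communication Cause? The Bandwidth–Horizon Trade-off for Communicating Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that must act without communication can still exchange messages between their critics during training. We ask how much variance these messages can add to the policy gradient. We study the critic of Zhu, Dastani and Wang, which sees its own history and the current message, is trained by temporal-difference learning, and is paired with the optimal message-dependent baseline. When returns lie in $[0,1]$, silent and centralized critics have total gradient variance at most $1/4$. With horizon $T$ and $M$ possible messages, the communicating critic is still unbiased, but we prove that its worst-case variance is
$$\min_{d=0,1,2,\dots}\big(T\,M^{d(d+1)/2}\big)^{1/(d+2)}$$
up to a factor $T^{o(1)}$, uniformly in $M$. The exponent has infinitely many phase transitions. For $B$-bit messages with $\log\log T\ll B\ll\log T$, the worst-case variance is $2^{(1+o(1))\sqrt{2B\log_2T}}$. One additional scalar input to the critic restores the bound $1/4$ for every channel.

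## 1 Introduction

In cooperative multi-agent reinforcement learning, an agent can evaluate its actions with a local critic (decentralized training and execution, DTDE) or with a centralized one (CTDE). A third option lets local critics exchange messages while the actors stay silent [2, 3]. Zhu, Dastani and Wang [1] call this setting Decentralized Communicating Critics and Decentralized Actors (DCCDA). They show that its gradient variance is at least that of CTDE in two models, one with complete messages and one with noise transferred to the rewards. They then derive the baseline that minimizes this variance.

These comparisons do not say how large the variance can become, or how it depends on bandwidth. One might expect it to stay bounded. A message carries no more information than a centralized critic has, and a conditional expectation of a return in $[0,1]$ lies in $[0,1]$.

However, the critic in [1] is not a conditional expectation of the return. It keeps its own history, forgets earlier messages, and learns by temporal differences (TD). Suppose a teammate drives through a junction once, earns a reward there, and reports its distance from the junction at every step. Approaching and departing cars send the same reports. The critic therefore models the car as a random walker, which can collect the reward many times. These errors average out in the expected gradient, but they contribute to its variance.

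In this work we determine the worst-case variance as a joint function of horizon and bandwidth, up to a subpolynomial factor. The upper bound covers any number of agents, any private observations, and any stochastic or noisy channel. The matching lower bound uses two agents and deterministic messages, in a task where the DTDE and CTDE gradients have zero variance. We also show that supplying the accumulated reward to the critic removes the effect.

## 2 Related Works

**Variance of multi-agent policy gradients.** Lyu et al. [4] compare centralized and decentralized critics. Optimal baselines are studied in [5, 6] and extended to messages in [1], which is the closest work and supplies our estimator. Baisero and Amato [7] and Ebi et al. [8] prove unbiasedness for critics with privileged inputs. They define the critic as a conditional expectation of the return. Our lower bound shows how far the TD fixed point can lie from that quantity when the extra input is forgotten.

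**TD learning with aliasing.** Singh, Jaakkola and Jordan [9] showed that TD learning evaluates a Markov model of its inputs, which need not be the true process. Approximation factors for TD fixed points are studied in [10, 11, 12]. The classical factor for the squared error is linear in the effective horizon, and it is sharp [10, 11]. These results compare the fixed point with the best approximation of the value function. We are not aware of an earlier joint law in horizon and bandwidth.

**Sources of our techniques.** Sonin [13] proved that a bounded martingale with a bounded number of values at each time admits a moving barrier that it crosses finitely often in expectation; see also [14]. Our upper bound is a quantitative relative of this idea, and it must also handle the receiver's growing private history. Its division into phases is borrowed from marking algorithms for paging [15]. Our lower bound reuses a few symbols recursively, as in Bennett's reversible simulation [16], and describes mass movements by discrete Laplacians, as for divisible sandpiles [17].

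## 3 Preliminaries

### 3.1 Multi-Agent Reinforcement Learning

We consider a finite decentralized partially observable Markov decision process with steps $t=0,\dots,T-1$. The shared rewards satisfy
$$r_t\ge0,\qquad G=\sum_t r_t\le1$$
in every episode, as in [19]. A discount factor can be absorbed into the rewards. Agents draw their actions independently given their histories. As in [1], a history consists of observations and actions, so it need not reveal the rewards.

Fix all policies and one receiving agent, with history $h_t$ and action $a_t\sim\pi_\theta(\cdot\mid h_t)$. Write $\psi_t=\nabla_\theta\log\pi_\theta(a_t\mid h_t)$ and $S_t=\|\psi_t\|^2$. We normalize $S_t\le1$. A different bound on $S_t$ only rescales the variance.

### 3.2 Policy Gradients under Different Settings

Suppose the critic has a side input $z_t$. The population fixed point of tabular on-policy TD(0) is
$$Q_T=0,\qquad Q_t=\mathbb E[r_t+Q_{t+1}\mid h_t,a_t,z_t].\tag{1}$$

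**DTDE and CTDE.** Under DTDE, $z_t$ is constant. Under CTDE, it consists of the teammates' histories and current actions.

**DCCDA.** Here $z_t=m_t$ comprises everything received at step $t$. It is drawn from an arbitrary kernel applied to the teammates' histories and current actions, and takes at most $M$ values. The total bandwidth is $B=\log_2M$ bits. Equation (1) is then the Bellman equation of [1] for actors that ignore messages.

Every side input in this paper has the following property.

> **(I)** Given $h_t$, the action $a_t$ is independent of $(z_0,\dots,z_t,r_0,\dots,r_{t-1})$.

The gradient sample with the optimal baseline of [1, Theorem 3] is
$$\hat g_t=(Q_t-b_t)\psi_t,\qquad b_t=\frac{\mathbb E[Q_tS_t\mid h_t,z_t]}{\mathbb E[S_t\mid h_t,z_t]},$$
with $0/0=0$. Its total variance is $\mathcal V=\sum_t\operatorname{Var}(\hat g_t)$, where the variance of a vector is the trace of its covariance. We define $\kappa(T,M)$ as the supremum of $\mathcal V$ under DCCDA over all tasks, policies and channels. It is nondecreasing in both arguments.

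## 4 Methods

### 4.1 Variance Analysis

The estimator $\hat g_t$ is unbiased for every channel (Lemma 1). Its worst-case variance is governed by
$$\Lambda(T,M)=\min_{d\in\{0,1,2,\dots\}}\big(T\,M^{d(d+1)/2}\big)^{1/(d+2)}.$$
Equivalently, $\Lambda$ is the solution $V\ge1$ of
$$T=\Psi_M(V):=V\prod_{j\ge0}\max\{1,V/M^j\}.$$
Thus producing variance $V$ takes about $V^2\cdot\frac VM\cdot\frac V{M^2}\cdots$ steps, where the product continues as long as its factors exceed one.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $T\ge3$ and $M\ge2$,*
$$\Lambda(T,M)\,e^{-C\sqrt{\ln T\,\ln\ln T}}\ \le\ \kappa(T,M)\ \le\ \Lambda(T,M)\,e^{C\sqrt{\ln T}}.$$

**Proof Sketch** (full proof in Appendices B and C). The variance is controlled by how often $Q_t$ crosses an interval of values. A crossing must traverse every subinterval, so we may count crossings in whichever subintervals carry little probability. Given the receiver's history, $Q_t$ has at most $M$ possible values. Hence at least half of any $2M$ disjoint subintervals are empty. Filling them consumes part of a fixed budget of squared increments. Repeating this argument inside the subintervals gives the successive factors $V/M^j$.

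For the lower bound, a particle moves along a line and reports its position. Only $M$ positions may be occupied at once. We transport mass through nested windows, each with a finer grid than the last. The movement has no upward drift when conditioned on position alone, although a hidden class of particles travels directly to the reward. The cost of rebuilding the grids gives the same factors $V/M^j$.

**Corollary 1.** *As $T\to\infty$:*

1. *If $M=T^{\mu+o(1)}$ with $\mu>0$, then $\kappa=T^{\nu(\mu)+o(1)}$, where*
$$\nu(\mu)=\min_{d\ge0}\frac{1+\mu d(d+1)/2}{d+2}.$$
2. *If $\log\log T\ll B\ll\log T$, then $\log_2\kappa=(1+o(1))\sqrt{2B\log_2T}$.*
3. *The worst-case variance is $T^{o(1)}$ if and only if $B=o(\log T)$.*

All three statements follow from Theorem 1 and estimate (3) in the Appendix.

### 4.2 The Running-Return Technique

Let $C_t=\sum_{u<t}r_u$ be the reward accumulated so far. Adding it to the state is a familiar device in risk-sensitive control [20]. Here we give it only to the critic.

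**Theorem 2.** *Suppose that either (a) $z_t$ determines $z_0,\dots,z_{t-1}$ for every $t$, or (b) $z_t$ determines $C_t$ for every $t$. Then $\mathcal V\le\operatorname{Var}(G)\le1/4$.*

**Proof Sketch** (full proof in Appendix A). In both cases, adding an action-independent term to $Q_t$ gives a sequence whose squared increments telescope to $\operatorname{Var}(G)$.

Case (a) is the usual martingale argument. It covers DTDE, CTDE and critics that remember every message. Case (b) shows that such memory is unnecessary: the input $z_t=(m_t,C_t)$ suffices. It requires no further communication, since the shared rewards are available during training. The actor is unchanged and the gradient remains unbiased.

## 5 Illustration

This paper reports no experiments. The following table evaluates Theorem 1.

| Number of messages | Worst-case variance, up to $T^{o(1)}$ |
|---|---|
| $M\ge T^{1/2}$ | $T^{1/2}$ |
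| $T^{1/5}\le M\le T^{1/2}$ | $(TM)^{1/3}$ |
| $T^{1/9}\le M\le T^{1/5}$ | $(TM^3)^{1/4}$ |
| $T^{1/14}\le M\le T^{1/9}$ | $(TM^6)^{1/5}$ |

The first row is the elementary random-walk regime from the introduction. The substance of the theorem lies in the rows below it. The transitions continue at $M=T^{2/(d(d+3))}$, where the variance is about $M^d$. Reducing bandwidth therefore gives weak protection. For example, cutting the number of bits from $\frac12\log_2T$ to $\frac15\log_2T$ lowers the exponent only from $1/2$ to $2/5$.

In the tasks of Appendix C, the return equals the receiver's first action, $G=a_0\in\{0,1\}$. The DTDE and CTDE estimators are constant, so all the variance is caused by communication. It occurs at the first step, so Theorem 1 also holds with $\max_t\operatorname{Var}(\hat g_t)$ in place of $\mathcal V$.

The Kullback–Leibler regularizer of [1] does not help in these tasks. With temperature $\alpha$ and weight $\beta$, it adds the gradient of $\beta\,\mathrm{Entropy}(\pi)+(\beta/\alpha)\sum_a\pi(a)Q(a,m)$. At the uniform policy used there, this multiplies $\hat g_0$ by $1+\beta/\alpha$.

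## 6 Conclusions

We determined the worst-case variance caused by communication between TD critics, up to a subpolynomial factor, for every horizon and bandwidth. The optimal baseline cannot remove this variance, but the accumulated reward as a critic input bounds it by a constant.

The result concerns the worst case at the tabular TD fixed point. It does not describe typical tasks or finite-sample training. The subpolynomial factors remain undetermined, and for $B=O(\log\log T)$ the lower bound in Theorem 1 is uninformative.

# Appendix

We use the following notation and facts.

- $\mathcal F_t=\sigma(h_t,a_t)$ is the receiver's filtration, with $\mathcal F_T$ the full $\sigma$-field. All stopping times refer to it and are at most $T$.
- $\mathcal G_t=\sigma(h_t,a_t,z_t)$ contains $\mathcal F_t$, but need not increase with $t$.
- $C$ denotes an absolute constant that may change between occurrences.

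For $V\ge1$, we have $\Psi_M(V)=\max_{d\ge0}V^{d+2}M^{-d(d+1)/2}$, attained at $d=\lfloor\log_MV\rfloor$. Thus $\Lambda(\cdot,M)$ is the inverse of $\Psi_M$. For the minimizing index $d=\lfloor\log_M\Lambda\rfloor$ we get $T\ge M^{d(d+3)/2}$. Consequently,
$$M^d\le\Lambda\le\sqrt T,\qquad d\le\sqrt{\frac{2\ln T}{\ln M}},\qquad \Lambda(T,cM)\le c^{d/2}\Lambda(T,M)\quad(c\ge1).\tag{2}$$
For every $d\ge0$, the ratio $\frac{d(d+1)}{2(d+2)}$ lies between $\frac{d-1}2$ and $\frac d2$. Optimizing over $d$ gives
$$\sqrt{2\ln T\ln M}-\tfrac32\ln M\ \le\ \ln\Lambda\ \le\ \sqrt{2\ln T\ln M}.\tag{3}$$

## A Proofs of the Basic Properties

**Lemma 1.** *We have $\mathbb E\hat g_t=\mathbb E[\psi_t\sum_{u\ge t}r_u]$. Moreover, $\operatorname{Var}(\hat g_t)\le\mathbb E(Q_t-U)^2$ for every function $U$ of $(h_t,z_0,\dots,z_t)$.*

*Proof.* For $u\ge t$, the inclusion $\mathcal F_t\subseteq\mathcal G_u$ gives $\mathbb E[Q_u\mid\mathcal F_t]=\mathbb E[r_u+Q_{u+1}\mid\mathcal F_t]$. Sum over $u$, and note that $\mathbb E[b_t\psi_t]=0$ by (I).

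For the second claim, condition on $(h_t,z_0,\dots,z_t)$. By (I), the action still has law $\pi_\theta(\cdot\mid h_t)$. Hence $b_t$ minimizes the conditional mean of $(Q_t-b)^2S_t$ over constants $b$. Compare it with $U$ and use $S_t\le1$. ∎

### A.1 Proof of Theorem 2

Put $X_t=Q_t+\mathbb E[C_t\mid\mathcal G_t]$ for $0\le t<T$, with $X_T=G$ and $X_{-1}=\mathbb EG=\mathbb EX_0$. In case (a), the fields $\mathcal G_t$ increase. In case (b), $\mathbb E[C_t\mid\mathcal G_t]=C_t$. In either case, (1) gives $X_t=\mathbb E[X_{t+1}\mid\mathcal G_t]$. Therefore
$$\sum_{t=0}^{T}\mathbb E(X_t-X_{t-1})^2=\sum_{t=0}^{T}(\mathbb EX_t^2-\mathbb EX_{t-1}^2)=\operatorname{Var}(G).$$
By (I), $Q_t-X_t$ is a function of $(h_t,z_t)$. Apply Lemma 1 with $U=Q_t-X_t+X_{t-1}$ and sum over $t<T$. ∎

## B Proof of the Upper Bound in Theorem 1

We use $G\le1$ only in the last paragraph of this appendix. Until then, the rewards are arbitrary nonnegative variables. Define
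$$D_t=Q_{t+1}-Q_t,\qquad Z_t=2\,\mathbb E\Big[\sum_{u=0}^{T-1}r_uQ_u\,\Big|\,\mathcal F_t\Big],\qquad W=\mathbb EZ_0.$$
The process $Z$ is a nonnegative martingale.

**Lemma 2.** *We have $\mathbb E[Q_t^2\mid\mathcal F_t]\le Z_t$ and $\mathcal V\le\mathbb EQ_0^2+\sum_t\mathbb ED_t^2=W$.*

*Proof.* Equation (1) gives $\mathbb E[D_u\mid\mathcal G_u]=-\mathbb E[r_u\mid\mathcal G_u]$. For $u\ge t$, it follows that
$$\mathbb E[Q_{u+1}^2-Q_u^2\mid\mathcal F_t]=\mathbb E[D_u^2-2r_uQ_u\mid\mathcal F_t].$$
Summing over $u\ge t$ and using $Q_T=0$ proves the first claim and the identity for $W$. The bound on $\mathcal V$ is Lemma 1 with $U=Q_{t-1}$, or $U=0$ when $t=0$. ∎

### B.1 Crossings and Local Energy

Let $I=(\alpha,\beta)\subseteq(1,2)$ have length $\ell$. Let $N(I;\sigma,\tau)$ count the downcrossings of $Q$ from $[\beta,\infty)$ to $[0,\alpha]$ within the times $\sigma,\dots,\tau$. Passing to a subinterval cannot decrease $N$. For $\sigma\le\rho\le\tau$,
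$$N(I;\sigma,\tau)\le N(I;\sigma,\rho)+N(I;\rho,\tau)+\mathbf 1\{Q_\rho\in I\}.\tag{4}$$

Define a random measure and its expected total by
$$\lambda_t(I)=\int_{I\cap[Q_t\wedge Q_{t+1},\,Q_t\vee Q_{t+1}]}|Q_{t+1}-x|\,dx+r_t\mathbf 1\{Q_t\in I\},$$
$$\mathcal E(I;\sigma,\tau)=\mathbb E\sum_{\sigma\le t<\tau}\lambda_t(I).$$
Lemma 2 gives
$$\mathcal E((1,2);0,T)\le\tfrac12\sum_t\mathbb ED_t^2+\mathbb E\sum_tr_tQ_t\le W.$$

Let $p_t(I)=\mathbb P(Q_t\in I\mid\mathcal F_t)$, and let $k_t(I)$ count the atoms of this conditional law in $I$. Then $k_t(I)\le M$ and $p_t(I)\le Z_t$.

A downcrossing either visits $I$ or jumps over it in one step. Such a jump has $\lambda_t(I)\ge\ell^2/2$. For stopping times $\sigma\le\tau$, therefore,
$$\mathbb EN(I;\sigma,\tau)\le2\ell^{-2}\mathcal E(I;\sigma,\tau)+\mathbb E\sum_{\sigma\le t<\tau}p_t(I).\tag{5}$$

Next let $J^+\subseteq(1,2)$ be an open interval with middle third $J$. Choose a $C^2$ function $\chi$ with $\mathbf 1_J\le\chi\le\mathbf 1_{J^+}$ and $|\chi'|,|\chi''|\le C|J^+|^{-2}$. Taylor's formula reads
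$$\chi(Q_{t+1})-\chi(Q_t)=\chi'(Q_t)D_t+\int_{Q_t}^{Q_{t+1}}\chi''(x)(Q_{t+1}-x)\,dx.$$
By (1), the first term on the right has the same conditional mean given $\mathcal F_t$ as $-\chi'(Q_t)r_t$. Since $\{\sigma\le t<\tau\}\in\mathcal F_t$, summation gives
$$\mathbb E[\chi(Q_\tau)-\chi(Q_\sigma)]\le C|J^+|^{-2}\mathcal E(J^+;\sigma,\tau).\tag{6}$$

### B.2 The Refinement Lemma

Call a pair $(A,\xi)$ *admissible* if the following holds for every open interval $I\subseteq(1,2)$, of length $\ell$, every $\omega>0$, and all stopping times $\sigma\le\tau$. If $p_t(I)\le\omega Z_t$ whenever $\sigma\le t<\tau$, then
$$\mathbb EN(I;\sigma,\tau)\le\frac A{\ell^2}\mathcal E(I;\sigma,\tau)+4\omega\,\mathbb E[Z_\sigma\mathbf 1_{\sigma<\tau}]+\xi\omega\,\mathbb E\sum_{\sigma\le t<\tau}k_t(I)Z_t.\tag{7}$$
By (5), the pair $(2,1)$ is admissible. Increasing either entry preserves admissibility.

**Lemma 3.** *There is an absolute constant $C_0\ge2$ with the following property. Let $(A,\xi)$ be admissible, let $n$ be a positive integer, and let $0<\eta\le1/16$. If $n\ge2M$ or $\eta\ge16/n$, then*
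$$\big(C_0n(A+1/\eta),\ 4\eta\xi/n\big)$$
*is admissible.*

*Proof.* Take $I,\omega,\sigma,\tau$ as in the definition. Split $I$ into $n$ equal open blocks $J^+$, with middle thirds $J$.

*Phases.* Put $\rho_0=\sigma$. If $\rho_v<\tau$, phase $v$ starts at $\rho_v$. Call a block *eligible* in this phase if
$$p_{\rho_v}(J^+)\le\eta\omega Z_{\rho_v}/8.$$
At least $n/2$ blocks are eligible. If $n\ge2M$, this holds because at most $M$ blocks have positive probability. Otherwise, $p_{\rho_v}(I)\le\omega Z_{\rho_v}$ allows at most $8/\eta\le n/2$ ineligible blocks.

Mark an eligible block at the first $t>\rho_v$ with $p_t(J)>\eta\omega Z_t$. Let $\rho_{v+1}$ be the first time at which more than $n/4$ blocks have been marked in this phase, or $\tau$ if that comes earlier.

For an eligible block, let $\tau_J$ be the minimum of its marking time and $\rho_{v+1}$. For other blocks put $\tau_J=\rho_v$. If $\rho_v=\tau$, no block is eligible and $\rho_{v+1}=\tau$.

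In each phase, at least $n/4$ blocks have $\tau_J=\rho_{v+1}$. Hence, on every path,
$$N(I;\rho_v,\rho_{v+1})\le\frac4n\sum_JN(J;\rho_v,\tau_J).\tag{8}$$
Also, $p_t(J)\le\eta\omega Z_t$ for $\rho_v\le t<\tau_J$.

*Counting phases.* Put $\Pi_v=\mathbb E[Z_{\rho_v}\mathbf 1_{\rho_v<\tau}]$ and $\Pi=\sum_v\Pi_v$. Let $E_J\in\mathcal F_{\tau_J}$ be the event that $J$ is marked in phase $v$ by time $\rho_{v+1}$. Optional stopping and (6) give
$$\begin{aligned}
\eta\omega\,\mathbb E[Z_{\rho_{v+1}}\mathbf 1_{E_J}]
&=\eta\omega\,\mathbb E[Z_{\tau_J}\mathbf 1_{E_J}]
\le\mathbb E[\chi(Q_{\tau_J})\mathbf 1_{J\text{ eligible}}]\\
&\le\frac{\eta\omega}8\Pi_v+\frac{Cn^2}{\ell^2}\mathcal E(J^+;\rho_v,\rho_{v+1}).
\end{aligned}$$
On $\{\rho_{v+1}<\tau\}$, more than $n/4$ of the events $E_J$ occur. Summing over blocks yields
$$\Pi_{v+1}\le\frac12\Pi_v+\frac{Cn}{\eta\omega\ell^2}\mathcal E(I;\rho_v,\rho_{v+1}).$$
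Writing $\mathcal E=\mathcal E(I;\sigma,\tau)$ and summing over phases, we obtain
$$\Pi\le2\Pi_0+\frac{Cn}{\eta\omega\ell^2}\mathcal E.\tag{9}$$

*Combining the bounds.* Split $N(I;\sigma,\tau)$ at the times $\rho_v<\tau$ using (4). The indicator terms have total expectation at most $\omega\Pi$. Apply (8), and then apply (7) to each $J$, with length $\ell/(3n)$ and parameter $\eta\omega$. The result is
$$\mathbb EN(I;\sigma,\tau)\le\frac{36nA}{\ell^2}\mathcal E+(1+16\eta)\omega\Pi+\frac{4\eta\xi}n\,\omega\,\mathbb E\sum_{\sigma\le t<\tau}k_t(I)Z_t.$$
Since $1+16\eta\le2$, substituting (9) proves the lemma. ∎

### B.3 Iterating the Refinement

**Lemma 4.** *For every $A\ge16$, the pair $(A,\ e^{C\sqrt{\ln A}}/A^2)$ is admissible.*

*Proof.* Put $n=\lceil256e^{\sqrt{\ln A}}\rceil$ and $\eta=16/n$. If $A<n$, the pair $(A,1)$ suffices.

Otherwise, start from $(n,1)$. When $A'\ge n$, Lemma 3 turns $(A',\xi')$ into $(2C_0nA',64\xi'/n^2)$. After $q$ applications we have
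$$\big(n(2C_0n)^q,\ (64/n^2)^q\big).$$
Take the largest $q$ for which the first entry is at most $A$. Then $q\le\sqrt{\ln A}$ and $A\le n(2C_0n)^{q+1}$. Hence
$$A^2(64/n^2)^q\le n^4(2C_0)^{2q+2}64^q\le e^{C\sqrt{\ln A}}.\qquad∎$$

**Lemma 5.** *We have $\mathbb P(\max_tQ_t\ge2)\le\Gamma W$, where $\Gamma=\Lambda(T,M)e^{C\sqrt{\ln T}}$.*

*Proof.* Since $Q_T=0$, it suffices to bound $\mathbb EN$ for $N=N((1,2);0,T)$. Put $\hat M=4C_0M\ge16$ and $A=\Lambda(T,\hat M)$. Let $d=\lfloor\log_{\hat M}A\rfloor$, so that $A^{d+2}=T\hat M^{d(d+1)/2}$.

If $d=0$, split $(1,2)$ into $n=\lceil\sqrt T\rceil$ equal intervals and average (5) over them. This gives $\mathbb EN\le(2n+T/n)W\le CAW$.

Suppose $d\ge1$. For $A'\ge16$, Lemma 3 with $n=2M$ and $\eta=1/A'$ turns $(A',\xi')$ into
$$\Big(\hat MA',\ \frac{8C_0\xi'}{\hat MA'}\Big).$$
Start from Lemma 4 at $A_1=A/\hat M^{d-1}\ge16$ and apply this step $d-1$ times. We obtain an admissible pair $(A,\xi)$ with
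$$\xi\le\frac{e^{C\sqrt{\ln T}}}{A_1^2}\prod_{j=0}^{d-2}\frac{8C_0\hat M^j}A\le e^{C\sqrt{\ln T}}\,\frac{\hat M^{d(d+1)/2-1}}{A^{d+1}}.$$
Here (2) absorbs the factor $(8C_0)^{d-1}$. Thus $\xi MT\le e^{C\sqrt{\ln T}}A$. Inequality (7) with $\omega=1$ gives
$$\mathbb EN\le(A+4+\xi MT)W\le e^{C\sqrt{\ln T}}AW.$$
In both cases, (2) gives $A\le e^{C\sqrt{\ln T}}\Lambda(T,M)$. ∎

To finish, write $Q^*=\max_tQ_t$. Applying Lemma 5 to rescaled rewards gives $\mathbb P(Q^*\ge x)\le4\Gamma W/x^2$ for every $x>0$. Integration yields $\mathbb EQ^*\le4\sqrt{\Gamma W}$. Now $G\le1$ implies
$$W=2\,\mathbb E\sum_tr_tQ_t\le2\,\mathbb EQ^*\le8\sqrt{\Gamma W}.$$
Therefore $\mathcal V\le W\le64\Gamma$. ∎

## C Proof of the Lower Bound in Theorem 1

### C.1 From Transport Schedules to Tasks

A *schedule* moves a finite mass, each part of which is marked or unmarked, among the sites $\{-1,0,\dots,n\}$. Each step is a Markov kernel on site and mark. A step is *fair* if the mean displacement from each site, averaged over both kinds of mass, is at most zero. Marked mass at site $n$ may be *collected*, after which it stays unmarked. No mass ever becomes marked.

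**Lemma 6.** *Consider a schedule with at most $T$ steps, total mass $\mathcal N$, initial marked mass $F$, and initial site masses $\mu_0$. Suppose that:*

1. *Every step is fair, and at most $M$ sites are occupied at each time.*
2. *All marked mass is eventually collected.*
3. *Site $n$ starts with mass $h$ and always holds at least $h$.*
4. *$\sum_{x<n}(x+1)\mu_0(x)\le nh/2$.*

*Then $\kappa(T,M)\ge\frac1{16}\big(\frac{F^2}{4h\mathcal N}-1\big)$.*

*Proof.* Draw a particle from the normalized initial mass and let it follow the schedule. The sender observes the time and the site $x_t$. It sends the rank of $x_t$ among the sites occupied at that time.

The receiver observes nothing. It chooses $a_t\in\{0,1\}$ from a logistic policy at $\theta=0$, so $\psi_t=a_t-1/2$. The state consists of the time, the site, the mark and $a_0$.

Let $\tilde r_t=1$ if the particle is collected at step $t$, or if $t=0$ and it is initially unmarked. Otherwise let $\tilde r_t=0$. Set $r_t=a_0\tilde r_t$, so that $G=a_0$. Backward induction in (1) gives $Q_t=a_0q_t(x_t)$, where
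$$q_t(x)=\mathbb E[\tilde r_t+q_{t+1}(x_{t+1})\mid x_t=x].$$
Thus $b_0=q_0(x_0)/2$ and $\hat g_0=q_0(x_0)/4$. Also $\mathbb Eq_0(x_0)=1$.

Let $\tilde x_t$ be the Markov chain with the initial law of $x_0$ and transitions $\mathbb P(x_{t+1}\in\cdot\mid x_t)$. It has the same marginals as $x_t$. The function $q_0$ is its expected total reward for the reward functions $\bar r_t(x)=\mathbb E[\tilde r_t\mid x_t=x]$.

By fairness, $\tilde x_t+1$ is a nonnegative supermartingale. Conditions 3 and 4 imply
$$\mathbb P(\tilde x_0\ne n,\ \tilde x_t=n)\le\frac h{2\mathcal N}\le\frac12\mathbb P(\tilde x_t=n).$$
Consequently,
$$\mathbb E[q_0(x_0)\mathbf 1_{x_0=n}]\ge\frac12\sum_t\bar r_t(n)\,\mathbb P(x_t=n)\ge\frac F{2\mathcal N}.$$
Since $\mathbb P(x_0=n)=h/\mathcal N$, Cauchy–Schwarz gives $\mathbb Eq_0(x_0)^2\ge F^2/(4h\mathcal N)$. ∎

### C.2 The Schedule

**Lemma 7.** *Let $n=2^L$ and $R=2^s$, with integers $1\le s\le L$. Let $K\ge L+3$ be a power of two, and put*
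$$\varepsilon_k=\prod_{i=1}^{\lfloor k/s\rfloor}\min\Big\{1,\frac{R^{i+1}}{K^2n}\Big\}\qquad(0\le k\le L).$$
*If $M\ge5KR$ and $T\ge5n^3/(R\varepsilon_L)$, then $\kappa(T,M)\ge\frac1{16}\big(\frac n{112K^4}-1\big)$.*

*Proof.* We build a schedule that satisfies Lemma 6.

**Moving mass fairly.** Write $\Delta v(x)=v(x+1)-2v(x)+v(x-1)$. Strassen's theorem [18] states that two probability measures on $\mathbb R$ with finite means have a martingale coupling if they are in convex order.

Suppose $\mu$ and $\mu+\Delta v$ are nonnegative and finitely supported, with $v\ge0$ finitely supported. They have equal mass. They are also in convex order, since $\sum\phi\,\Delta v=\sum v\,\Delta\phi\ge0$ for convex $\phi$. Hence one fair step can add $\Delta v$ to the unmarked mass, provided that mass is nonnegative before and afterwards. Marked mass stays in place during such a step.

**Scales.** Put $\ell_k=2^{L-k}$ and $f_k=\varepsilon_k\ell_k/K$. All $\varepsilon_k$ and $f_k$ are powers of two, and $\varepsilon_k$ is nonincreasing. Thus $f_j/f_k$ is an integer at least $\ell_j/\ell_k$ when $j\le k$.

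For $j\le L-s$ and $p=\lfloor j/s\rfloor$, we have
$$\varepsilon_{j+s}\le\frac{\varepsilon_jR^{p+2}}{K^2n},\qquad\ell_j\le\frac n{R^p},\qquad\ell_{j+s}=\frac{\ell_j}R.$$
It follows that
$$K\varepsilon_{j+s}\ell_{j+s}^2\le f_j.\tag{10}$$
An *interval of depth $j$* is a set of integers $[a,a+\ell_j)\subseteq[0,n)$ with $\ell_j\mid a$.

**Grids.** Define
$$c_k(x)=\ell_k\big(\mathbf 1\{\ell_k\mid x\}+\mathbf 1\{\ell_k\mid x+1\}\big).$$
Each $c_k$ has mass $2n$ on $[0,n)$, and the supports increase with $k$. Every site $x\in[0,n)$ has a current *resolution* $D$ and carries the *background mass*
$$\sum_{k=0}^L\varepsilon_k\,c_{\min(k,D)}(x).$$
Raising the resolution from $k-1$ to $k$ adds $\bar\varepsilon_k(c_k-c_{k-1})$, where $\bar\varepsilon_k=\sum_{l\ge k}\varepsilon_l\le K\varepsilon_k$.

For $k\ge1$, let $O_k$ be the set of odd multiples of $\ell_k$, and put
$$v_k(x)=\frac{\ell_k}2\big(\operatorname{dist}(x,O_k)+\operatorname{dist}(x+1,O_k)\big).$$
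Then $\Delta v_k=c_k-c_{k-1}$. The maximum $\bar v_k\le\ell_k^2$ of $v_k$ is attained at $a-1$ and $a$ for every multiple $a$ of $\ell_{k-1}$. For an interval $I$ of depth at most $k-1$, therefore,
$$\Delta(v_k\mathbf 1_I)=(c_k-c_{k-1})\mathbf 1_I+\bar v_k\Delta\mathbf 1_I,\qquad
\Delta\big((\bar v_k-v_k)\mathbf 1_I\big)=-(c_k-c_{k-1})\mathbf 1_I.\tag{11}$$

**The procedure.** Put $j_*=L-s$. Let $I=[a,c)$ have depth $j\le j_*$, and put $k=j+s$. The procedure $\operatorname{Pump}(I)$ starts with resolution $k-1$ on $I$ and at least $f_j$ marked mass at $a$.

1. *Refine.* Add $\bar\varepsilon_k\Delta(v_k\mathbf 1_I)$ to the unmarked mass. The resolution on $I$ becomes $k$.
2. *Transport.*
   - If $j<j_*$, repeat the following $f_j/f_{j+1}$ times: pump the left half of $I$, then pump the right half.
   - If $j=j_*$, perform $f_j/f_L+R$ firing steps. In each, every site of $I$ sends a packet of mass $f_L$ to each neighbor. In the first $f_j/f_L$ steps, the packet sent rightwards from $a$ is marked. Each marked packet continues rightwards at every step until it reaches $c$. All other packets are unmarked.
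3. *Coarsen.* Add $\bar\varepsilon_k\Delta((\bar v_k-v_k)\mathbf 1_I)$ to the unmarked mass. The resolution returns to $k-1$.

A firing step is fair and adds $f_L\Delta\mathbf 1_I$ to the total mass. By induction and (11), a complete call moves marked mass $f_j$ from $a$ to $c$ and changes the total mass by $H_j\Delta\mathbf 1_I$, for a constant $H_j$.

By (10), refining and coarsening contribute at most $f_j$ to $H_j$. Since $Rf_L\le f_{j_*}$,
$$H_{j_*}\le3f_{j_*},\qquad H_j\le f_j+\frac{f_j}{f_{j+1}}H_{j+1}.$$
Hence
$$H_j\le(j_*-j+3)f_j\le(K-1)f_j.\tag{12}$$

**The full schedule.** Start with resolution $s-1$ on $[0,n)$ and unmarked background mass. At site $0$, add marked mass $F=nf_0=n^2/K$ and unmarked mass $nH_0$. At site $n$, place unmarked mass $h=4Kn$.

Repeat the following $n$ times. Call $\operatorname{Pump}([0,n))$. Then, in one fair step, collect the marked mass at $n$ and move unmarked mass $H_0$ from $n$ to $n-1$. The net effect of a repetition on the total mass is to transfer $H_0$ from site $0$ to site $-1$.

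**Feasibility.** Between steps, the active calls form a chain $I_0\supset I_1\supset\cdots$. The total mass consists of three parts:

- the background at the current resolutions;
- the stocks at $-1$, $0$ and $n$, where the stock at $0$ is at least $F$ and the stock at $n$ is $h$;
- terms $\alpha\Delta\mathbf 1_{I'}$ with $0\le\alpha\le H_j$, where $I'$ is $I_0$ (for $j=0$) or a half of an active interval $I_{j-1}$ (for $1\le j\le j_*$).

This description is preserved by every step. In particular, when both halves have been pumped, their two terms combine into a multiple of $\Delta\mathbf 1_{I_{j-1}}$.

The only negative entries of $\Delta\mathbf 1_{I'}$ equal $-1$ and occur at the first and last sites of $I'$. These sites are distinct, lie in the support of $c_j$, and have resolution at least $j$. The $j$th background component at each is at least
$$\varepsilon_j\ell_j=Kf_j\ge H_j+f_j,$$
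by (12). It covers the negative entries of depth $j$ with $f_j$ to spare.

The marked mass is covered as follows.

- At sites $0$ and $n$, it is covered by the stocks.
- At the midpoint of an active $I_{j-1}$, with $j\le j_*$, it is at most $f_j$. The spare amount above covers it.
- The remaining marked mass is in transit inside $I_{j_*}$, with at most $f_L$ per site. There the $L$th background component, which has not yet been used, equals $2Kf_L\ge3f_L$. It covers a marked packet and two outgoing packets.

Thus the unmarked mass is always nonnegative and every step can be carried out. Site $n$ always holds at least $h$, and all marked mass is collected.

**Number of symbols.** The initial grid has at most $R$ sites. Each of the at most $L$ active calls adds at most $2R$ grid sites, and at most six sites for the terms of its halves. Including $-1$ and $n$, at most $R+L(2R+6)+2\le5KR$ sites are occupied.

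**Number of steps.** There are $(n/R)F/f_{j_*}$ calls at depth $j_*$, and at most twice as many calls in total. Each call accounts for at most three refinement, coarsening or collection steps. Each deepest call has at most $2f_{j_*}/f_L$ firing steps, and $f_{j_*}/f_L\ge2$. The total is at most
$$5\,\frac nR\,\frac F{f_L}=\frac{5n^3}{R\varepsilon_L}.$$

**Initial mass.** The background has mass at most $2n(L+1)$, and $F+nH_0\le n^2$. Therefore
$$\sum_{x<n}(x+1)\mu_0(x)\le(2L+3)n^2\le nh/2,\qquad\mathcal N\le7Kn^2.$$
All conditions of Lemma 6 hold, and $F^2/(4h\mathcal N)\ge n/(112K^4)$. ∎

### C.3 Choosing the Parameters

We always have $\kappa\ge1/64$. To see this, let the message be a fair bit $x$, set $r_0=a_0x$, and use the receiver of Lemma 6. Then $\hat g_0=x/4$.

Let $K$ be the least power of two with $K\ge\log_2T+3$. If $M\le(10K)^2$, estimate (3) gives $\ln\Lambda\le C\sqrt{\ln T\ln\ln T}$, and the constant bound suffices.

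Otherwise, let $R_0$ be the largest power of two with $5KR_0\le M$, and put $V=\Lambda(T,R_0)$. Then $R_0>M/(10K)>10K$, so (2) gives
$$\Lambda(T,M)\le V\exp\big(C\sqrt{\ln T\ln\ln T}\big).\tag{13}$$
If $V<1000K^6$, the constant bound again suffices.

In the remaining case, let $n=2^L$ be the largest power of two with $K^2n\le V$, and put $R=\min(R_0,n)$. Then $n\ge500K^4$. Also $K\ge L+3$, because $V\le\sqrt T$. We check the time condition of Lemma 7.

- If $R=R_0$, the definition of $\varepsilon_L$ gives $5n^3/(R\varepsilon_L)\le\Psi_{R_0}(K^2n)\le\Psi_{R_0}(V)=T$.
- If $R=n$, then $\varepsilon_L=1$ and $5n^3/R=5n^2\le V^2\le T$.

Lemma 7 now gives $\kappa(T,M)\ge V/(CK^6)$. Together with (13), this proves the lower bound and completes the proof of Theorem 1. ∎
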